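# On the classification of convex moment ambiguity sets for distributionally robust joint chance constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributionally robust joint chance constraints in which the uncertain constraints are concave in the decisions and convex in the random vector, and the ambiguity set is defined by convex moment functions spanning a finite-dimensional space. Xie and Ahmed gave sufficient conditions for such a constraint to have an exact convex reformulation. We determine which ambiguity sets admit one for every system of uncertain constraints.

The answer depends on the number $N$ of minimal closed convex sets that have the required probability under all distributions in the ambiguity set. The feasible region is always convex if and only if $N=1$, and it is always mixed integer convex representable if and only if $N<\infty$. For a conic support, only $N=1$ and $N=\infty$ occur.

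The same number gives a complexity dichotomy. For every fixed ambiguity set with bounded first moments and rational semialgebraic data, approximate feasibility of linear systems, with the accuracy encoded in binary, is polynomially solvable if $N<\infty$ and NP-hard otherwise. For polyhedral or conic supports, the hardness holds under randomized reductions without the semialgebraic assumption.

## 1 Introduction

### 1.1 Problem setting

A distributionally robust chance constrained program (DRCCP) minimizes a linear function over $S\cap Z_{\rm D}$, where $S\subseteq\mathbb R^n$ is deterministic and

$$Z_{\rm D}:=\Big\{x\in\mathbb R^n:\ \inf_{\mathbb P\in\mathcal P}\mathbb P\big[F(x,\boldsymbol\xi)\ge 0\big]\ge 1-\epsilon\Big\}.\tag{1}$$

Here $\epsilon\in(0,1)$, and $F=(f_1,\dots,f_I)$ is a system of uncertain constraints, which we also call rows. The following assumptions hold throughout.

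**(A1)** Each $f_i:\mathbb R^n\times\mathbb R^m\to\mathbb R$ is concave in $x$ and convex in $\xi$.

**(A2)** The ambiguity set $\mathcal P$ is nonempty. It consists of the Borel probability measures with finite mean on a closed convex set $\Xi\subseteq\mathbb R^m$ that satisfy
$$\mathbb E_{\mathbb P}[\phi_t(\boldsymbol\xi)]\le g_t,\qquad t\in\mathcal T.$$
The functions $\phi_t:\Xi\to\mathbb R$ are continuous and convex, and they span a space of finite dimension $k$.

**(A3)** Every open set that meets $\Xi$ has positive probability under some $\mathbb P\in\mathcal P$.

This is the setting of Xie and Ahmed [15], with the rows defined on all of $\mathbb R^m$. A linear moment equality is a pair of inequalities. Since $\mathcal T$ may be infinite, semidefinite upper bounds on second moments are included. Assumption (A3) says that $\Xi$ is no larger than necessary. It follows from the Slater condition of [15], which allows a small atom at any point of $\Xi$. We call $F$ *linear* if $f_i(x,\xi)=b_i(x)-a_i(x)^\top\xi$ with $a_i$ and $b_i$ affine.

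Three results of [15] apply to every $F$. The set $Z_{\rm D}$ is convex under one moment inequality, it is a union of two convex sets under one linear moment equality, and it is convex under linear moment constraints on $\mathbb R^m$. We ask which other ambiguity sets behave in this way, and what happens for those that do not.

**Definition 1.** A closed convex set $K\subseteq\Xi$ is *safe* if $\mathbb P(K)\ge1-\epsilon$ for all $\mathbb P\in\mathcal P$. A *core* is a safe set that is minimal under inclusion. The number of cores is $N=N(\mathcal P,\epsilon)$, with $N=\infty$ if there are infinitely many.

Two further conditions are used only where stated. We say that $\mathcal P$ has *bounded first moments* if $\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\|\boldsymbol\xi\|<\infty$. The data are *semialgebraic* if $\epsilon$ is rational and $\Xi$, $\mathcal T$ and the graphs of $(t,\xi)\mapsto\phi_t(\xi)$ and $t\mapsto g_t$ are semialgebraic sets defined over $\mathbb Q$.

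### 1.2 Contributions

1. For every $F$, the set $Z_{\rm D}$ is a union of robust convex regions, one for each core. For finite $N$, some linear system needs $N$ convex pieces. The set $Z_{\rm D}$ is convex for every $F$ if and only if $N=1$, which holds exactly when joint and individual chance constraints always coincide (Theorem 1 and Corollary 1).

2. The set $Z_{\rm D}$ is mixed integer convex representable for every $F$ if and only if $N<\infty$. If $N=\infty$, one explicit linear system with $k+2$ rows has no such representation, even with unbounded integer variables (Theorem 2).

3. If $N<\infty$, each core arises from $\Xi$ by deleting connected components of $\Xi\setminus U$, where $U$ is the uncertainty set of a single chance constraint. If $\Xi$ is a cone, such as $\mathbb R^m$ or $\mathbb R^m_+$, then $N\in\{1,\infty\}$ (Theorem 3).

4. Fix $\epsilon$ and an ambiguity set with bounded first moments. For semialgebraic data, feasibility of linear systems up to an accuracy $\delta$, given in binary, is decidable in polynomial time if $N<\infty$ and is NP-hard if $N=\infty$. If $\Xi$ is a polyhedron or a cone, hardness holds under randomized Turing reductions for arbitrary moment functions satisfying (A2). Only two rows need to depend on $x$ (Theorem 4).

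Thus, for a conic support and bounded first moments, a joint chance constraint is either one robust constraint or it is intractable in general. The hardness proof requires no smoothness. Its main step shows that the curve along which two rows exchange risk is very close to a Möbius map on most short intervals (Proposition 1).

The classification concerns all systems $F$ at once. It does not decide when a restricted class, such as linear rows with only right-hand side uncertainty, is tractable. The hard instances use an exponentially small $\delta$, so algorithms polynomial in $1/\delta$ are not excluded.

### 1.3 Connection to existing works

Single chance constraints are well understood. Calafiore and El Ghaoui [2] and Zymler et al. [17] reformulated them under first and second moment information, and [15, Theorem 4] covers general convex moments. Our Lemma 5(i) restates this convexity through the correspondence between risk measures and uncertainty sets (see [10]).

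For joint constraints, Chen et al. [3] introduced a scaled CVaR approximation. With optimized scaling it is essentially exact, but it is only biconvex [15, 17]. Hanasusanto et al. [6] obtained conic reformulations for right-hand side uncertainty, conic supports and positively homogeneous dispersion measures, and [15, Theorem 8] extends this result. See [7] for a survey and [14] for convexity results under Wasserstein ambiguity.

NP-hardness of joint constraints under moment ambiguity is shown in [5, 6, 16]. Those results concern particular families, with the ambiguity set supplied as part of the input. They do not say whether a given ambiguity set is tractable. To our knowledge, no earlier work gives a converse to the conditions of [15] or classifies the fixed convex moment ambiguity sets.

Our proofs borrow three ideas. Cores are analogous to Prékopa's $p$-efficient points [12]. The parity coloring in Theorem 2 comes from the midpoint lemma of Lubin, Vielma and Zadik [8]. Lemma 7 is a version of Matsui's reduction for linear multiplicative programming [9], which follows work of Pardalos and Vavasis [11].

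Section 2 collects basic facts. Section 3 characterizes convex and mixed integer convex reformulations, and Section 4 studies when $N$ is finite. Section 5 proves the complexity results, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $[I]=\{1,\dots,I\}$, $\mathbf e$ for the all-ones vector, and $\delta_\xi$ for the point mass at $\xi$. For a Borel set $A$, let $\nu(A)=\sup_{\mathbb P\in\mathcal P}\mathbb P(A)$. For a set $L$ of affine functions on $\mathbb R^m$, let
$$K(L)=\{\xi\in\Xi:\ell(\xi)\le0\ \ \forall\ell\in L\},\qquad \nu(L)=\nu(\Xi\setminus K(L)),\qquad L-\eta=\{\ell-\eta:\ell\in L\}.$$
We call $L$ *safe* if $\nu(L)\le\epsilon$. An affine function is *valid* for a set if it is nonpositive there.

A tuple $(\mu_1,\dots,\mu_I)$ of nonnegative measures is *admissible* if $\sum_i\mu_i\le\mathbb P$ for some $\mathbb P\in\mathcal P$. The admissible tuples form a convex set. We write $|\mu|$ for the mass of $\mu$ and $\operatorname{bar}\mu$ for its barycenter. We fix the mean $\bar\xi$ of one member of $\mathcal P$. By Jensen's inequality, $\delta_{\bar\xi}\in\mathcal P$.

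### 2.2 Some basic results

**Lemma 1.** *Let $(\mu_i)$ be admissible, and let $O_i$ be Borel sets with $\operatorname{bar}\mu_i\in O_i$ whenever $\mu_i\neq0$. Then $\sum_i|\mu_i|\le\nu(\bigcup_iO_i)$.*

*Proof.* Put $\mu_0=\mathbb P-\sum_{i\in[I]}\mu_i$. By Jensen's inequality, $\sum_{i=0}^I|\mu_i|\,\delta_{\operatorname{bar}\mu_i}$ belongs to $\mathcal P$. □

**Lemma 2.**

*(i) The value $\nu(\{\ell_1,\dots,\ell_I\})$ is lower semicontinuous in the coefficients of the $\ell_i$.*

*(ii) A set of affine functions is safe if all its subsets with at most $k+2$ elements are safe.*

*Proof.* Part (i) follows from Fatou's lemma. For (ii), suppose that $A=\Xi\setminus K(L)$ has $\mathbb P(A)>\epsilon$ for some $\mathbb P\in\mathcal P$. By the Richter–Rogosinski theorem [13], the expectations of $k+1$ integrable functions can be matched by a distribution with at most $k+2$ atoms. Apply this to the indicator of $A$ and a basis chosen among the $\phi_t$. For each atom in $A$, select a member of $L$ that is positive there. The selected functions form an unsafe set. □

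The next lemma shows that relaxing a safe system lowers its risk by a definite amount.

**Lemma 3.** *Let $L$ be finite and safe, and let $M>0$ satisfy $\ell(\bar\xi)\ge-M$ for all $\ell\in L$. Then, for every $\eta>0$,*
$$\nu(L-\eta)\le\frac{\epsilon}{1+(1-\epsilon)\eta/M}.$$

*Proof.* Let $L=\{\ell_1,\dots,\ell_I\}$ and $\mathbb P\in\mathcal P$. Partition $\{\max_i\ell_i>\eta\}$ into Borel sets $E_i\subseteq\{\ell_i>\eta\}$. Put $\pi=\sum_i\mathbb P(E_i)$ and $\theta=\eta/M$. The measures
$$\mu_i=\frac{\mathbb P|_{E_i}+\theta\,\mathbb P(E_i)\,\delta_{\bar\xi}}{1+\theta\pi}$$
are admissible, because $(\mathbb P+\theta\pi\delta_{\bar\xi})/(1+\theta\pi)\in\mathcal P$. Moreover, $\int\ell_i\,d\mu_i>0$ whenever $\mu_i\ne0$. Lemma 1 gives $(1+\theta)\pi/(1+\theta\pi)\le\epsilon$, which rearranges to the claim. □

**Lemma 4.** *Let $O_1,\dots,O_I\subseteq\mathbb R^m$ be open convex sets, each meeting $\Xi$. There are affine functions $\ell_i$, nonnegative on $O_i$, such that every admissible tuple satisfies*
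$$\sum_{i\in[I]}\int(1+\ell_i)\,d\mu_i\le\nu\Big(\bigcup_iO_i\Big).\tag{2}$$
*If $O_i=\{\xi:a_i^\top\xi>b_i\}$ with $a_i\ne0$, one can take $\ell_i(\xi)=\alpha_i(a_i^\top\xi-b_i)$ with $\alpha_i\ge0$.*

*Proof.* Let $W$ be the convex set of vectors $w=(|\mu_i|,\int\xi\,d\mu_i)_{i\in[I]}$ arising from admissible tuples, and write $|w|=\sum_i|\mu_i|$. Let $\mathcal C$ be the open convex cone $\prod_i\{(\lambda,\lambda\xi):\lambda>0,\ \xi\in O_i\}$.

By (A3), there are $\mathbb P_i\in\mathcal P$ with $\mathbb P_i(O_i)>0$. The tuple $\mu_i=\mathbb P_i|_{O_i}/I$ shows that $W$ meets $\mathcal C$. Hence the concave function
$$V(z)=\sup\{|w|:w\in W,\ w-z\in\mathcal C\}$$
is finite near $0$, and $V(z)\le V(0)-H(z)$ for some linear functional $H$. By Lemma 1, $V(0)\le\nu(\bigcup_iO_i)$. Taking $z=w-c$ gives
$$|w|+H(w)\le\nu\Big(\bigcup_iO_i\Big)+H(c)\qquad(w\in W,\ c\in\mathcal C).$$
Scaling $c$ up shows that $H\ge0$ on $\mathcal C$, so the $i$th block of $H$ defines an affine function $\ell_i\ge0$ on $O_i$. Letting $c\to0$ gives (2).

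An affine function that is nonnegative on $\{a_i^\top\xi>b_i\}$ equals $\alpha_i(a_i^\top\xi-b_i)$ plus a nonnegative constant, with $\alpha_i\ge0$. Dropping the constant preserves (2). □

### 2.3 The uncertainty set of a single constraint

Let $U$ be the closure of $\{\operatorname{bar}\mu:\mu\text{ admissible},\ |\mu|=\epsilon\}$. This is a closed convex subset of $\Xi$ containing $\bar\xi$. It is bounded if $\mathcal P$ has bounded first moments. By Jensen's inequality,
$$U=\operatorname{cl}\big\{\xi\in\Xi:\ \exists\,\xi'\in\Xi,\ \ \epsilon\phi_t(\xi)+(1-\epsilon)\phi_t(\xi')\le g_t\ \ \forall t\in\mathcal T\big\}.\tag{3}$$

**Lemma 5.**

*(i) An open convex set $O$ satisfies $\nu(O)\le\epsilon$ if and only if $O\cap U=\emptyset$.*

*(ii) Every safe set contains a core, and $U$ is the intersection of all cores.*

*Proof.* (i) If $\mathbb P(O)>\epsilon$, then $\epsilon\,\mathbb P(\cdot\mid O)\le\mathbb P$ has its barycenter in $O\cap U$. Conversely, if $O$ meets $U$, then $\operatorname{bar}\mu\in O$ for some $\mu\le\mathbb P\in\mathcal P$ of mass $\epsilon$. For small $s>0$, the measure $\mu+s(\mathbb P-\mu)$ has mass above $\epsilon$ and barycenter in $O$. Lemma 1 gives $\nu(O)>\epsilon$.

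(ii) Given a chain of safe sets, the affine functions valid for at least one member form a safe set, by Lemma 2(ii). So the intersection of the chain is safe, and Zorn's lemma gives the first claim.

By (i), an affine function valid for a safe set is valid for $U$, so every core contains $U$. A point outside $U$ is cut off by a function $\ell$ valid for $U$. The set $K(\{\ell\})$ is safe, and any core inside it omits that point. □

## 3 Deterministic formulations

### 3.1 Disjunctive reformulation

For $K\subseteq\Xi$, define the closed convex set
$$R(K)=\{x:F(x,\xi)\ge0\ \ \forall\xi\in K\}.$$

**Theorem 1.** *For every $F$,*
$$Z_{\rm D}=\bigcup_{K\text{ a core}}R(K).\tag{4}$$
*For every positive integer $n\le N$, there is a linear $F$ for which $Z_{\rm D}$ is not a union of fewer than $n$ convex sets.*

*Proof.* (a) The inclusion $\supseteq$ is clear. Let $x\in Z_{\rm D}$, put $O_i=\{\xi:f_i(x,\xi)<0\}$, and discard the rows for which $O_i$ misses $\Xi$. Take $\ell_i$ from Lemma 4.

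Apply (2) to the restrictions of $\mathbb P\in\mathcal P$ to disjoint sets $E_i\subseteq\{\ell_i\ge0\}$ that cover $\{\max_i\ell_i\ge0\}$. This gives $\mathbb P[\max_i\ell_i\ge0]\le\epsilon$. Thus $K(\{\ell_i\}_i)$ is safe, and no $\ell_i$ vanishes identically. Since $O_i$ is open, $\ell_i>0$ on $O_i$. Hence $x\in R(K)$ for any core $K\subseteq K(\{\ell_i\}_i)$.

(b) Let $K_1,\dots,K_n$ be distinct cores. By minimality, $K_j\cap K_{j'}$ is unsafe for $j\ne j'$. Lemma 2(ii) therefore provides finite sets $L_j$ of functions valid for $K_j$ such that $L_j\cup L_{j'}$ is unsafe for all $j\ne j'$. Consider the rows
$$x_j\,\ell(\xi)\le0,\qquad \ell\in L_j,\ j\in[n].$$
The $n$ unit vectors lie in $Z_{\rm D}$, and the midpoint of any two of them does not. □

Let $Z_O$ be the region obtained by imposing each row as a separate chance constraint at level $\epsilon$. By Lemma 5(i), $Z_O=R(U)$.

**Corollary 1.** *The following are equivalent:*

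*(i) $N=1$;*

*(ii) $U$ is safe;*

*(iii) $Z_{\rm D}=Z_O$ for every $F$;*

*(iv) $Z_{\rm D}$ is convex for every $F$;*

*(v) $Z_{\rm D}$ is convex for every linear $F$.*

*Proof.* By Lemma 5(ii), both (i) and (ii) say that $U$ is the only core. Then (4) gives (iii). Clearly (iii) implies (iv), and (iv) implies (v). The second part of Theorem 1 shows that (v) implies (i). □

The next result is a converse of [15, Theorem 5]. An ambiguity set that always yields convexity acts like a single moment inequality.

**Corollary 2.** *Suppose that $\mathcal P$ is given by finitely many moment constraints satisfying the Slater condition of [15], and that $Z_{\rm D}$ is convex for every linear $F$. Then there is a convex function $\phi$, equal to a constant plus a nonnegative combination of the $\phi_t$, such that the single inequality $\mathbb E[\phi(\boldsymbol\xi)]\le\epsilon$ on $\Xi$ yields the same $Z_{\rm D}$ for every $F$.*

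*Proof.* By Corollary 1, $\nu(\Xi\setminus U)\le\epsilon$. Strong duality with attainment [15, Lemma 1] gives a function $\phi$ of the stated form that dominates the indicator of $\Xi\setminus U$ and has expectation at most $\epsilon$ on $\mathcal P$.

The new ambiguity set contains $\mathcal P$, and $U$ is safe for it. Its feasible region therefore lies between $R(U)$ and $Z_{\rm D}=R(U)$. □

### 3.2 Mixed integer convex reformulations

A set $Z\subseteq\mathbb R^n$ is *mixed integer convex representable* if it is the projection of $\mathcal M\cap(\mathbb R^{n+n'}\times\mathbb Z^d)$ for some closed convex set $\mathcal M$. Every finite union of closed convex sets is representable [8].

Let $Z^*$ be the set of safe $(k+2)$-tuples of affine functions. It is the region $Z_{\rm D}$ of the linear system $a_i^\top\xi\le b_i$, $i\in[k+2]$, whose decision variables are all the $a_i$ and $b_i$.

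**Theorem 2.** *The following are equivalent:*

*(i) $N<\infty$;*

*(ii) $Z_{\rm D}$ is mixed integer convex representable for every $F$;*

*(iii) $Z^*$ is mixed integer convex representable.*

*Proof.* Theorem 1 gives (i)⇒(ii), and (ii)⇒(iii) is immediate. Assume (iii).

(a) Choose a lift of each point of $Z^*$, and color the point by the parities of the $d$ integer coordinates of its lift. Two points with the same color have their midpoint in $Z^*$. Also, $Z^*$ is closed by Lemma 2(i), and it is invariant under positive scaling of each row.

Write points of $Z^*$ as $(\ell,Y)$, where $Y$ is a $(k+1)$-tuple. For an affine function $\ell$, let $\chi(\ell)$ be the set of colors $c$ with the following property: for some $Y$, the point $(\ell/s,sY)$ lies in $Z^*$ and has color $c$ for infinitely many positive integers $s$. The map $\chi$ takes finitely many values.

(b) We claim that $\chi(\ell)=\chi(\ell')$ and $(\ell',Y')\in Z^*$ imply $(\ell,Y')\in Z^*$.

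Some color $c$ occurs at $(\ell'/s,sY')$ for infinitely many $s$. Then $c\in\chi(\ell)$, so $c$ is also the color of some point $(\ell/s_0,s_0Y)$. Taking midpoints and rescaling the rows gives
$$\Big(\ell+\frac{s_0}{s}\ell',\ Y'+\frac{s_0}{s}Y\Big)\in Z^*$$
for infinitely many $s$. The claim follows as $s\to\infty$.

(c) Let $K$ be a core, let $\ell'$ be valid for $K$, and suppose that $\chi(\ell)=\chi(\ell')$. By (b), $\ell$ together with any $k+1$ functions valid for $K$ is safe. Lemma 2(ii) shows that $K\cap\{\ell\le0\}$ is safe, so $\ell$ is valid for $K$ by minimality.

The functions valid for $K$ thus form a union of level sets of $\chi$. They determine $K$, and there are finitely many such unions. □

Xie and Ahmed obtained mixed integer convex formulations for binary decisions [15, Section 5]. Theorem 2 shows that no general exact counterpart for continuous decisions exists when $N=\infty$.

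## 4 Finiteness conditions for $N$

Let $u(a)=\sup_{\xi\in U}a^\top\xi$ and $h(a)=\sup_{\xi\in\Xi}a^\top\xi$. For vectors $a_1,\dots,a_I$ and $b\in\mathbb R^I$, put
$$\nu_a(b)=\nu\big(\{\xi:a_i^\top\xi>b_i\text{ for some }i\}\big).$$

**Definition 2.** Vectors $a_1,\dots,a_I$ form a *trade-off* if there are $b^-,b^+\in\mathbb R^I$ such that
$$u(a_i)\le b_i^-\le b_i^+<h(a_i)\quad(i\in[I]),\qquad \nu_a(b^+)\le\epsilon<\nu_a(b^-).$$

In words, the rows at $b^-$ are individually safe and jointly unsafe, and they can be relaxed to joint safety without making any of them redundant on $\Xi$. By Lemma 2(ii), every trade-off contains one with at most $k+2$ rows.

### 4.1 The trade-off curve

**Proposition 1.** *Suppose that there is a trade-off with $I_0$ rows. Then there exist vectors $a_1,\dots,a_I$ with $2\le I\le I_0$, a compact box $Q\subseteq\mathbb R^I$, a constant $C\ge1$, and a set $J_1\times J_2\times\{b^0\}\subseteq\operatorname{int}Q$, where $J_1,J_2$ are nondegenerate compact intervals and $b^0\in\mathbb R^{I-2}$, with the following properties.*

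*(i) For $b\le b'$ in $Q$,*
$$C^{-1}\|b'-b\|_1\le\nu_a(b)-\nu_a(b')\le C\|b'-b\|_1.$$

*(ii) For each $\tau\in J_1$ there is a unique $\psi(\tau)\in J_2$ with $\nu_a(\tau,\psi(\tau),b^0)=\epsilon$. For $\tau<\tau'$,*
$$\sigma(\tau,\tau'):=\frac{\psi(\tau)-\psi(\tau')}{\tau'-\tau}\in[C^{-2},C^2].$$

*(iii) There is a nondecreasing function $\omega:J_1\to\mathbb R$ such that, for all $\tau_0<\tau_1$ in $J_1$, the function $\rho(\tau)=\sigma(\tau_0,\tau)/\sigma(\tau,\tau_1)$ satisfies*
$$|\log\rho(\tau)-\log\rho(\tau')|\le\omega(\tau_1)-\omega(\tau_0)\qquad\text{for }\tau,\tau'\in(\tau_0,\tau_1).$$

*If $\mathcal P$ has bounded first moments, the $a_i$, the vector $b^0$ and the endpoints of $J_1,J_2$ can be chosen rational.*

The function $\rho$ is constant exactly when $\psi$ is a Möbius map on $[\tau_0,\tau_1]$. Part (iii) therefore bounds the total deviation from Möbius maps over any partition of $J_1$.

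*Proof.* We proceed in four steps.

(a) *Choice of the rows.* In any trade-off, we can add $\eta\mathbf e$ to both $b^-$ and $b^+$ for a small $\eta>0$. By Lemmas 2(i) and 3, we then have
$$u(a_i)<b_i^-\le b_i^+<h(a_i),\qquad\nu_a(b^+)<\epsilon<\nu_a(b^-).\tag{5}$$

Suppose that first moments are bounded, and fix $\eta>0$ with $b_i^++\eta<h(a_i)$ for all $i$. Markov's inequality gives
$$\nu_{\tilde a}(b^++\eta\mathbf e)\le\nu_a(b^+)+\eta^{-1}\sum_i\|\tilde a_i-a_i\|\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\|\boldsymbol\xi\|.$$
Here $u$ is continuous, while $h$ and $a\mapsto\nu_a(b^-)$ are lower semicontinuous. So every $\tilde a$ near $a$ is a trade-off, and we may take $a$ rational.

Now pass to an inclusion-minimal subset of the rows that is a trade-off, and arrange (5) for it. Lemma 5(i) gives $I\ge2$. Put $\Omega=\prod_i(u(a_i),h(a_i))$, and let $\nu^{-i}$ denote $\nu_a$ with row $i$ deleted. By minimality, $\nu^{-i}\le\epsilon$ at the point $(u(a_j))_{j\ne i}$. By Lemma 3, each $\nu^{-i}$ is bounded above by a constant smaller than $\epsilon$ on any compact subset of $\Omega$.

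(b) *An exchange inequality.* For $b\in\Omega$, let $\alpha(b)\ge0$ be the multipliers from Lemma 4. Partition the violation set at $b$ into Borel sets $E_i\subseteq\{a_i^\top\xi>b_i\}$. Let $\lambda(b)$ be a limit point of $(\mathbb P(E_i))_i$ along a maximizing sequence in $\mathcal P$. Then
$$\sum_i\lambda_i(b)=\nu_a(b),\qquad\lambda_i(b)\ge\nu_a(b)-\nu^{-i}(b).\tag{6}$$
Insert the measures $\mathbb P|_{E_i}$ associated with $b'$ into inequality (2) for $b$, and pass to the limit. This yields
$$\nu_a(b')+\sum_{i\in[I]}\alpha_i(b)\lambda_i(b')(b_i'-b_i)\le\nu_a(b)\qquad(b,b'\in\Omega).\tag{7}$$

(c) *Bounds.* For $b_i<\beta<h(a_i)$, inequality (2) with one nonzero measure gives
$$\alpha_i(b)(\beta-b_i)\,\nu(\{a_i^\top\xi>\beta\})\le1.$$
By (A3), $\alpha$ is therefore locally bounded, and (7) shows that $\nu_a$ is continuous on $\Omega$. By (5), $\nu_a(b^*)=\epsilon$ for some $b^*\in\Omega$.

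Let $Q\subseteq\Omega$ be a small box centered at $b^*$. By (a) and (6), each $\lambda_i$ is bounded away from zero on $Q$. Taking $\mu_i=\delta_{\bar\xi}$ and all other measures zero in (2) gives
$$\alpha_i(b)(b_i-a_i^\top\bar\xi)\ge1-\nu_a(b),$$
so each $\alpha_i$ is also bounded away from zero on $Q$. Choose $C$ such that $C^{-1}\le\alpha_i(b)\lambda_i(b')\le C$ for all $b,b'\in Q$. Applying (7) in both orders proves (i).

Take a small rational interval $J_2$ with $b_2^*$ in its interior. By (i), replacing $b_2^*$ by the lower endpoint of $J_2$ makes $\nu_a>\epsilon$, and replacing it by the upper endpoint makes $\nu_a<\epsilon$. These inequalities persist for first coordinates in a small rational interval $J_1$ around $b_1^*$, and for a rational $b^0$ near $(b_3^*,\dots,b_I^*)$. Hence $\psi$ exists and is unique.

(d) *Slopes.* Let $A(\tau)=\alpha_1/\alpha_2$ and $\Lambda(\tau)=\lambda_1/\lambda_2$, evaluated at $(\tau,\psi(\tau),b^0)$. Applying (7) in both orders to two points of the curve gives
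$$A(\tau)\Lambda(\tau')\le\sigma(\tau,\tau')\le A(\tau')\Lambda(\tau)\qquad(\tau<\tau').\tag{8}$$
This completes (ii) and shows that $\omega=\log(A/\Lambda)$ is nondecreasing.

Now divide the bounds (8) for $(\tau_0,\tau)$ by those for $(\tau,\tau_1)$. The quantities at $\tau$ cancel, leaving
$$\frac{A(\tau_0)}{A(\tau_1)}\le\rho(\tau)\le\frac{\Lambda(\tau_0)}{\Lambda(\tau_1)}.$$
The logarithms of these two bounds differ by $\omega(\tau_1)-\omega(\tau_0)$, which proves (iii). □

### 4.2 Ambiguity sets without trade-offs

A *cut* is an affine function $\ell$ that is valid for $U$ and positive somewhere on $\Xi$. Its *cap* is $\Xi\cap\{\ell>0\}$. Each cut is safe on its own, by Lemma 5(i). A *lobe* is a connected component of $\Xi\setminus U$.

The caps are convex, relatively open in $\Xi$, and cover $\Xi\setminus U$. Hence two caps lie in the same lobe exactly when a finite chain of overlapping caps joins them. The absence of trade-offs can be stated as follows.

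**(R)** If $\ell_1,\dots,\ell_I$ are cuts, $\eta_i\ge0$, and $\{\ell_i-\eta_i\}_i$ is a safe set of cuts, then $\{\ell_i\}_i$ is safe.

**Lemma 6.** *Assume (R). Let $L$ be a finite safe set of cuts and let $\ell'$ be a cut. Then $L\cup\{\ell'\}$ is safe in each of the following cases:*

*(i) the cap of $\ell'$ lies in the same lobe as the cap of some $\ell\in L$;*

*(ii) $\ell'$ is unbounded above on $\Xi$.*

*Proof.* (i) By induction along a chain, we may assume that $\ell$ and $\ell'$ are positive at a common point of $\Xi$. Then each $\ell_s=(1-s)\ell+s\ell'$, $s\in[0,1]$, is a cut. Put $L_s=L\cup\{\ell_s\}$. There is an $\eta>0$ such that $L_s-2\eta$ consists of cuts for all $s$.

Lemma 3 gives a constant $c>0$, independent of $s$, such that $\nu(L_s-\eta)\le\epsilon-c$ whenever $L_s$ is safe. It also gives $\theta\in(0,1)$ with $\nu(\{\xi:\ell'(\xi)>\eta/\theta\})\le c$.

Suppose that $L_s$ is safe, and set $s'=s+\theta(1-s)$. Since $\ell_{s'}=(1-\theta)\ell_s+\theta\ell'$,
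$$\{\ell_{s'}>2\eta\}\subseteq\{\ell_s>\eta\}\cup\{\ell'>\eta/\theta\}.$$
Thus $L_{s'}-2\eta$ is safe, and (R) shows that $L_{s'}$ is safe. Starting from $s=0$, we find that $L_s$ is safe for $s=1-(1-\theta)^j$ and all $j$. By Lemma 2(i), $L_1$ is safe.

(ii) For small $\eta>0$, the set $L-\eta$ consists of cuts, and $\nu(L-\eta)<\epsilon$ by Lemma 3. The function $\ell'-\eta'$ is a cut for every $\eta'>0$, and its risk tends to zero as $\eta'\to\infty$. So $(L-\eta)\cup\{\ell'-\eta'\}$ is safe for large $\eta'$, and (R) applies. □

**Theorem 3.**

*(i) If there is a trade-off, then $N=\infty$.*

*(ii) If there is no trade-off, every core is obtained from $\Xi$ by deleting a union of lobes. If in addition $U$ is bounded, every core is bounded.*

*(iii) If $\Xi$ is a cone or a polyhedron, or if the data are semialgebraic, then $N=\infty$ if and only if there is a trade-off. If $\Xi$ is a cone, then $N\in\{1,\infty\}$.*

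*Proof.* (i) By (4), $\nu_a(b)\le\epsilon$ holds exactly when some core $K$ satisfies $b_i\ge\sup_{\xi\in K}a_i^\top\xi$ for all $i$. If $N$ were finite, the function $\psi$ of Proposition 1 would take finitely many values. This is impossible, since $\psi$ is strictly decreasing.

(ii) Let $K$ be a core and let $L$ be the set of cuts valid for it. Since $U\subseteq K$, we have $K=K(L)$. Let $\ell'$ be a cut whose cap lies in a lobe meeting $\Xi\setminus K$, or a cut that is unbounded above on $\Xi$. Lemmas 6 and 2(ii) show that $L\cup\{\ell'\}$ is safe. By minimality, $\ell'$ is valid for $K$. Hence every lobe that meets $\Xi\setminus K$ is disjoint from $K$.

Suppose that $U$ is bounded. For each $a$, either $h(a)<\infty$ or $a^\top\xi-u(a)$ is an unbounded cut. In both cases $a^\top\xi$ is bounded above on $K$, so $K$ is bounded.

(iii) Assume that there is no trade-off. If $\Xi$ is a cone, every cut that is bounded above on $\Xi$ is positive at the origin. The caps of these cuts therefore lie in one lobe. By Lemma 6, every finite set of cuts is safe. Hence $U$ is safe and $N=1$.

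If $\Xi$ is a polyhedron, write it as $\operatorname{conv}\{v_j\}+\operatorname{cone}\{r_j\}$ with finitely many generators. Each cap contains some $v_j$, or contains $\bar\xi+sr_j$ for some $j$ and all large $s$. Caps associated with the same generator overlap, so there are finitely many lobes.

For semialgebraic data, (3) shows that $\Xi\setminus U$ is semialgebraic, so it has finitely many connected components [1]. In the last two cases, (ii) gives $N<\infty$. □

### 4.3 Explicit criteria

We now apply these results to two standard families. The first consists of Markov-type bounds.

**Proposition 2.** *Let $\mathcal T$ be finite and nonempty. Suppose that $g_t>0$, $\phi_t\ge0$, and all $\phi_t$ vanish at a common point $\xi^0\in\Xi$. Put $U_t=\{\xi\in\Xi:\phi_t(\xi)\le g_t/\epsilon\}$. Then $N=1$ if and only if one of the sets $U_t$ is contained in all the others.*

*Proof.* By (3), $U=\bigcap_tU_t$. If $U=U_t$ for some $t$, Markov's inequality shows that $U$ is safe.

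Otherwise, for each $t$ take a segment from $\xi^0$ to a point of $U_t\setminus U$, and let $\xi^t$ be its last point in $U$. Convexity gives $\phi_t(\xi^t)<g_t/\epsilon$. Put mass $\epsilon/|\mathcal T|$ at each $\xi^t$ and the rest at $\xi^0$. All moment inequalities then hold strictly. We can therefore move each $\xi^t$ slightly further along its segment and slightly increase its mass. The resulting member of $\mathcal P$ shows that $U$ is unsafe. □

The second family includes the mean–deviation and mean–covariance sets of [15, Propositions 3 and 4].

**Proposition 3.** *Let $\Xi=\mathbb R^m$ and let $\mathcal P$ have bounded first moments. Suppose that $\mathcal P$ is defined by $\mathbb E[\boldsymbol\xi]=0$ and by inequalities whose functions satisfy $\phi_t(s\xi)=|s|^d\phi_t(\xi)$ for all $s\in\mathbb R$, with a common $d\ge1$. Then, for every $\epsilon$, there is a trade-off with two rows. In particular, $N=\infty$.*

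*Proof.* These $\phi_t$ are nonnegative, and (3) gives
$$U=\{\xi:\theta\phi_t(\xi)\le g_t\ \ \forall t\},\qquad\theta=\epsilon+(1-\epsilon)\Big(\frac{\epsilon}{1-\epsilon}\Big)^d>\epsilon.$$
We have $U\ne\{0\}$, since otherwise Lemma 3 with $M\downarrow0$ would contradict (A3). As $U$ is compact and symmetric, there is a $\xi\in U$ with $\pm s\xi\notin U$ for all $s>1$.

Choose $s>1$ and $\epsilon'\in(\epsilon,1)$ with $\epsilon's^d\le\theta$. The distribution with mass $\epsilon'/2$ at each of $\pm s\xi$ and the rest at $0$ belongs to $\mathcal P$. Two cuts that separate these points from $U$ are therefore jointly unsafe. After a large shift they remain cuts, and Lemma 3 makes them jointly safe. □

Every finite value $N\ge2$ occurs on some bounded support.

**Example 1.** Let $\Xi$ be the standard simplex in $\mathbb R^m$ with $m\ge2$. Impose $\mathbb E[\boldsymbol\xi]=\mathbf e/m$, and let $1/m<\epsilon<2/m$. By (3), the lobes are the $m$ disjoint sets $\{\xi\in\Xi:\xi_j>1/(m\epsilon)\}$.

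Deleting one lobe leaves a safe set, by Markov's inequality. A safe set that omits a point of the $j$th lobe omits a cap in that lobe, and hence omits the $j$th vertex. The uniform distribution on the vertices shows that it cannot omit two vertices. Thus $N=m$. The case $m=2$ shows that the disjunction in [15, Theorem 6] cannot be removed.

## 5 Complexity of DRCCP

Fix $\mathcal P$ and $\epsilon$. An instance of $\mathrm{FEAS}(\mathcal P,\epsilon)$ consists of a rational polytope $S$ given by inequalities, a rational linear system $F$, and a rational $\delta>0$, all encoded in binary. Let $Z(\eta)$ be the set of $x\in S$ that satisfy (1) for the system $F+\eta\mathbf e$. The required answer is "yes" if $Z(-\delta)\ne\emptyset$ and "no" if $Z(\delta)=\emptyset$. Otherwise either answer is allowed.

An exact feasibility test solves this problem, and a bound on the objective can be included in $S$.

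### 5.1 A product of two affine functions

Subset Sum asks whether $\sum_{j=1}^nw_jz_j=w_0$ has a binary solution, for given positive integers $w_0,\dots,w_n$. We need the following form of the result in [9], and we include a proof to make the gap explicit.

**Lemma 7.** *From a Subset Sum instance one can compute in polynomial time a rational polytope $S$, rational affine functions $p,q:S\to[1/2,2]$ and a rational $\gamma\in(0,1)$ with the following properties. If the instance is solvable, then $pq\le1+\gamma/4$ at some point of $S$. Otherwise $pq\ge1+\gamma$ on $S$.*

*Proof.* Put $\bar w=\max_jw_j$, $D=9^{n+1}$ and $M_j=(3^j-1)/2$. For $z\in[0,1]^n$, let $s_0=1$ and $s_j=s_{j-1}+3^jz_j$, so that $s_{j-1}\le M_j$. Let $S$ consist of the points $x=(z,v)$ with
$$z\in[0,1]^n,\qquad\sum_{j=1}^nw_jz_j=w_0,\qquad\max\{0,\ s_{j-1}-M_j(1-z_j)\}\le v_j\le M_j.$$
Set $s=s_n$ and $r=1+\sum_j(9^jz_j+2\cdot3^jv_j)$. On $S$ we have $1\le s\le\sqrt D/2$ and $1\le r\le D$.

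Averaging the two lower bounds on $v_j$ with weights $1-z_j$ and $z_j$ gives $v_j\ge z_js_{j-1}-M_jz_j(1-z_j)$. Since $s^2=1+\sum_j(9^jz_j^2+2\cdot3^jz_js_{j-1})$, it follows that
$$r-s^2\ge\sum_j3^jz_j(1-z_j).$$
A binary solution, with $v_j=z_js_{j-1}$, gives $r=s^2$. If there is none, rounding $z$ shows that $\sum_jw_j\min\{z_j,1-z_j\}\ge1$ on $S$. In that case $r-s^2\ge1/\bar w$.

Let $\theta=1/(D\bar w)$, $\gamma=\theta^2/\bar w$, and $p,q=1+\theta^2r/2\pm\theta s$. Then $p,q\in[1/2,2]$ and
$$pq=1+\theta^2(r-s^2)+\theta^4r^2/4.$$
The last term lies in $[0,\gamma/4]$, which proves both claims. □

### 5.2 The dichotomy

**Theorem 4.** *Suppose that $\mathcal P$ has bounded first moments.*

*(i) For semialgebraic data, $\mathrm{FEAS}(\mathcal P,\epsilon)$ is solvable in polynomial time if $N<\infty$. It is NP-hard under polynomial-time many-one reductions if $N=\infty$.*

*(ii) If $\Xi$ is a polyhedron or a cone and $N=\infty$, then $\mathrm{FEAS}(\mathcal P,\epsilon)$ is NP-hard under randomized polynomial-time Turing reductions. In particular, it has no polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

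*The hard instances have at most $k+2$ rows, of which only two depend on $x$.*

*Proof.* We use the following facts about semialgebraic sets over $\mathbb Q$ [1]. They are closed under quantification and under taking connected components. Membership of a rational point in a fixed such set is decidable in polynomial time. A semialgebraic function on an interval is twice continuously differentiable on some subinterval.

(a) *The tractable case.* Let the data be semialgebraic and let $N<\infty$. By Theorem 3, the cores are compact semialgebraic sets over $\mathbb Q$. Their support functions can therefore be evaluated by bisection, in time polynomial in the input size and the number of digits required. For a core $K$, the function
$$\Phi_K(x)=\max_i\Big\{\max_{\xi\in K}a_i(x)^\top\xi-b_i(x)\Big\}$$
is convex, with a Lipschitz bound of polynomial bit length. By (4), $Z(\eta)\ne\emptyset$ if and only if $\min_K\min_{x\in S}\Phi_K(x)\le\eta$. After restricting to the affine hull of $S$, the ellipsoid method [4, Section 4.3] computes each of these $N$ minima to within $\delta/2$ in polynomial time. This solves the problem.

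In the remaining cases, Theorem 3 provides a trade-off with at most $k+2$ rows. Fix the rational objects of Proposition 1. All implied constants below depend only on these objects and on $(\mathcal P,\epsilon)$. Given a Subset Sum instance, take $S,p,q,\gamma$ from Lemma 7.

(b) *Choice of an interval.* Call $[\tau_0,\tau_1]\subseteq J_1$ *good* if the associated function $\log\rho$ varies by at most $\gamma/12$. We need a good rational interval of length $\Theta(\gamma)$.

For semialgebraic data, $\psi$ is semialgebraic over $\mathbb Q$. Indeed, by the proof of Lemma 1, $\nu_a(b)>\epsilon$ holds exactly when a member of $\mathcal P$ with at most $I+1$ atoms witnesses it. Fix a compact rational subinterval of $J_1$ on which $\psi$ is twice continuously differentiable. There $\log|\psi'|$ is Lipschitz, by Proposition 1(ii). By the mean value theorem, all its subintervals of length at most a small constant times $\gamma$ are good.

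In general, fix an integer $B\ge1$ that bounds the total increase of $\omega$. Divide $J_1$ into $2^j$ equal parts, where $j$ is minimal with $2^j\ge48B/\gamma$. By Proposition 1(iii), at most $12B/\gamma$ parts are not good. A uniformly random part is therefore good with probability at least $3/4$.

(c) *The instance.* Suppose that $[\tau_0,\tau_1]$ is good. Put $\psi_0=\psi(\tau_0)$, $\psi_1=\psi(\tau_1)$, $\tau_*=(\tau_0+\tau_1)/2$ and
$$\kappa=\frac{\rho(\tau_*)}{1+\gamma/2},\qquad\text{where}\quad\rho(\tau_*)=\frac{\psi_0-\psi(\tau_*)}{\psi(\tau_*)-\psi_1}.$$
Consider the linear system
$$\begin{aligned}
(1+p(x))\,a_1^\top\xi&\le p(x)\tau_0+\tau_1,\\
(1+\kappa q(x))\,a_2^\top\xi&\le\psi_0+\kappa q(x)\psi_1,\\
a_i^\top\xi&\le b_i^0,\qquad i=3,\dots,I.
\end{aligned}\tag{9}$$
Let $G(\beta)=(\psi_0+\beta\psi_1)/(1+\beta)$, which is decreasing for $\beta>0$. For $x\in S$, the worst-case violation probability of (9) is $\nu_a(\tau,y,b^0)$, where
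$$\tau=\frac{p\tau_0+\tau_1}{1+p},\qquad y=G(\kappa q).$$
Since $(\tau-\tau_0)/(\tau_1-\tau)=1/p$, the definition of $\rho$ gives $\psi(\tau)=G(\rho(\tau)/p)$. The two arguments of $G$ satisfy
$$\log\frac{\rho(\tau)/p}{\kappa q}=\log\frac{\rho(\tau)}{\rho(\tau_*)}+\log\frac{1+\gamma/2}{pq}.$$
The first term on the right has absolute value at most $\gamma/12$. The second is at least $\gamma/6$ if $pq\le1+\gamma/4$, and at most $-\gamma/4$ if $pq\ge1+\gamma$.

Both arguments of $G$ lie in a fixed compact subset of $(0,\infty)$, and $\psi_0-\psi_1=\Theta(\gamma)$. Hence $|y-\psi(\tau)|$ is at least a constant times $\gamma^2$, with $y>\psi(\tau)$ in the first case and $y<\psi(\tau)$ in the second. By Proposition 1(i), there is a constant $c>0$ such that
$$\nu_a(\tau,y,b^0)\ \begin{cases}\le\epsilon-c\gamma^2&\text{for some }x\in S,\text{ if the instance is solvable},\\[2pt] \ge\epsilon+c\gamma^2&\text{for all }x\in S,\text{ otherwise}.\end{cases}\tag{10}$$

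(d) *Rounding.* Replace $\psi_0$, $\psi_1$ and $\psi(\tau_*)$ by rationals with error $O(\delta)$, where $\delta$ is a small constant times $\gamma^2$. This changes $\kappa$ by $O(\delta/\gamma)$, and hence changes $y$ by $O(\delta)$. Adding $\pm\delta$ to the right-hand sides of (9) moves each coordinate of $(\tau,y,b^0)$ by at most a further $\delta$.

If the constant is small enough, the perturbed point stays in $Q$, and $\nu_a$ changes by less than $c\gamma^2$. By (10), solvable instances have $Z(-\delta)\ne\emptyset$ and unsolvable instances have $Z(\delta)=\emptyset$.

It remains to compute the three values of $\psi$. For semialgebraic data, bisection does this in polynomial time, which proves (i).

For (ii), we use the oracle for $\mathrm{FEAS}(\mathcal P,\epsilon)$ itself. Query the constant system with right-hand side $(\tau,y,b^0)$, where $y\in J_2$. By Proposition 1(i), "yes" implies $y\ge\psi(\tau)-O(\delta)$ and "no" implies $y\le\psi(\tau)+O(\delta)$. Bisection thus finds $\psi(\tau)$ to within $O(\delta)$ in $O(\log(1/\delta))$ queries. A final query on (9) decides Subset Sum correctly with probability at least $3/4$. □

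**Example 2.** Let $\boldsymbol\xi$ be a real random variable with $\mathbb E[\boldsymbol\xi]=0$ and $\mathbb E[\boldsymbol\xi^2]\le1$, as in [15, Example 1]. Proposition 3 gives a trade-off with two rows, and the reduction uses no more rows than the trade-off. So, for every rational $\epsilon\in(0,1)$, a DRCCP with one random variable and two linear rows is already NP-hard.

**Remark 1.** For $x\in S$, the first two rows of (9) can be written as $p(x)\le H_1(a_1^\top\xi)$ and $\kappa q(x)\le H_2(a_2^\top\xi)$, where
$$H_1(\tau)=\frac{\tau_1-\tau}{\tau-\tau_0},\qquad H_2(y)=\frac{\psi_0-y}{y-\psi_1}.$$
Continue $H_1$ and $H_2$ along their tangents to the left of the points where they equal $2$ and $2\kappa$, respectively. Both are then convex and decreasing on $\mathbb R$. So exact feasibility remains hard for separable rows $w_i(x)-h_i(\xi)$ with $w_i$ affine and $h_i$ concave. In particular, the tractability in [15, Theorem 8] is lost without the homogeneity of the $h_i$.

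## 6 Conclusion

Under (A1)–(A3), an ambiguity set yields convex joint chance constraints for all systems exactly when it has one core. It yields mixed integer convex representable ones exactly when it has finitely many. For semialgebraic data with bounded first moments, finiteness also separates polynomial solvability from NP-hardness. For conic supports there is no intermediate case, and Corollary 2 shows that, in the setting of [15], the single moment inequality accounts for every ambiguity set with an exact reformulation of either kind.

Three questions remain. We have not determined the complexity when there are infinitely many cores and no trade-off, a case that Theorem 3 excludes for conic or polyhedral supports and for semialgebraic data. We do not know whether the randomness in Theorem 4(ii) can be removed. Finally, linear systems with only right-hand side uncertainty can be convex even when $N=\infty$, as [6] shows, and their classification requires a finer invariant.
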